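# INTEGER VECTOR OPTIMIZATION PROBLEMS WITH RANDOM CRITERIA: NUMBER AND STABILITY OF EFFICIENT SOLUTIONS IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

UDC 519.8

This article takes up questions arising from Kozeratskaya's paper [1] for the integer problems

$$(C,X):\ \text{"max"}\ \{Cx:\ x\in X\},\tag{1}$$

$$(C,f,X):\ \text{"max"}\ \{(Cx,f(x)):\ x\in X\}.\tag{2}$$

Here $C$ is an $L\times n$ matrix with $n\ge3$ and $1\le L<n$, $X$ is any nonempty set of integer points in the ball $|x|\le k$, $k\ge1$, and $f$ is any real function on $X$. The set $X$ and the function $f$ are fixed first. The entries of $C$ are then drawn as independent standard normal variables. Constants may depend on $n$, but not on $k$, $X$, or $f$.

Paper [1] asks how common stable problems are. It also observes that stability lets one learn about a whole family of problems by solving finitely many of them. For finite $X$ almost every problem is stable, so the remaining questions are quantitative. How many efficient solutions are there, what errors in the data do they survive, and how many problems must be solved? The answers are expressed through one quantity,

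$$\theta=k^{-n/(n+L)}.$$

Sec. 1 fixes the notation, explains the passage to other distributions of $C$, and quotes four classical facts. Sec. 2 counts the integer vectors that are short in the decision space and much shorter in the space of alternatives.

Sec. 3 contains the main result (Proposition 2). The expected numbers of efficient solutions of problems (1) and (2) are, respectively,

$$O\big(k^{2n(L-1)/(n+L)}\big)\quad\text{and}\quad O\big(k^{2nL/(n+L)}\big).$$

The closest earlier results come from the smoothed analysis of problem (2). As functions of $k$, they are $O(k^2\log k)$ for $L=1$ [2] and $O(k^{2(L+1)^2})$ in general [3, Theorem 3]; for Boolean variables see also [4, 5]. Those bounds are polynomial in $n$, which we do not claim for ours. As a consequence, every $X$ has $O(k^{2n/(n+1)})$ convex layers. This determines the order of the layer number of the cubic grid for all $n\ge3$. The planar case was settled in [6], the matching lower bound is in [7], and the best earlier upper bound known to us is $O(k^2)$ [8].

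Sec. 4 deals with stability of problem (1). With probability as close to one as desired, some efficient solution survives all perturbations of $C$ of order $\theta$, and the whole efficient set is unchanged by perturbations of order $\theta^{2L-1}$. A surviving solution is found by solving $O(k^{n(n-L)/(n+L)})$ scalar problems chosen without knowledge of $C$. Stability radii of individual problems are surveyed in [9], and probabilistic estimates for Boolean variables appear in [4, 10, 11].

Sec. 5 shows that the integer points of a ball attain both bounds on the number of efficient solutions, the order $\theta$, and the number of scalar problems. For $L=1$ the last exponent is the one found by Andrews [12] and by Bárány and Larman [13] for vertices of lattice polytopes. We do not claim that $\theta^{2L-1}$ is optimal for $L\ge2$.

**1.** A feasible point is efficient if no feasible point is at least as good in every criterion and better in one. The sets of efficient points of (1) and (2) are denoted by $\Pi(C,X)$ and $\Pi(C,f,X)$.

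We write $|x|$ for the Euclidean norm, $xy$ for the scalar product, $\#$ for cardinality, $B$ for the closed unit ball of $R^n$, and $\omega_j$ for the volume of the unit ball of $R^j$. The rows of $C$ are $c_1,\dots,c_L$, and $\|C\|=\max_l|c_l|$. The relation $\alpha\ll\beta$ means that $\alpha\le a\beta$ with $a$ depending only on $n$. Further dependence is shown by a subscript.

**Definition 1.** For $\delta>0$ let

$$\Pi^+_\delta(C,X)=\bigcup_{\|C'-C\|\le\delta}\Pi(C',X),\qquad \Pi^-_\delta(C,X)=\bigcap_{\|C'-C\|\le\delta}\Pi(C',X).$$

Since $X$ is finite, stability in the decision space under changes of the criteria, in the sense of [1], means that $\Pi^+_\delta=\Pi$ for some $\delta$. Likewise, $I$-stability means that $\Pi^-_\delta=\Pi$ for some $\delta$. The set $\Pi_\delta^+\setminus\Pi_\delta^-$ consists of the points whose efficiency cannot be decided from data of accuracy $\delta$.

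The normal distribution is used for convenience. A bounded density with bounded support is at most a constant times the normal density, so the upper bounds on expectations hold for it too. Assertions of the form "for every $\eta>0$, with probability at least $1-\eta$" carry over to any fixed absolutely continuous distribution. In both cases the constants then depend on the distribution. In particular, our exponents are those of the smoothed model of [3] when $n$ and the density bound are fixed.

A subspace $V\subseteq R^n$ is rational if it is spanned by integer vectors. Its height $H(V)$ is the determinant of the lattice $V\cap Z^n$. All ellipsoids are centered at the origin. We use the following facts.

1) If the integer points of a convex body $Q$ in a $j$-dimensional rational subspace $V$ affinely span $V$, their number is at most $j!\operatorname{vol}_j(Q)/H(V)+j$ [14].

2) For $1\le j<n$, the number of $j$-dimensional rational subspaces of height at most $T$ is $\ll T^n$ [15].

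3) If $E$ is an ellipsoid of volume $\nu\omega_n$ and $V$ is a uniformly random $j$-dimensional subspace, then $\mathbf E[\operatorname{vol}_j(E\cap V)^n]=\omega_j^n\nu^j$ [16].

4) There is a constant $a_n$ with the following property: if some translate of an ellipsoid $E$ contains no integer point, then $a_nE^\circ$ contains a nonzero integer point, where $E^\circ$ is the polar ellipsoid. This is the flatness theorem [17].

**2.** We begin with a randomly rotated ellipsoid of any shape.

**LEMMA 1.** Let $E$ be an ellipsoid of volume $\nu\omega_n$, and let $U$ be a uniformly random orthogonal matrix. Then

a) $\mathbf P(UE\cap Z^n\ne\{0\})\ll\nu$;

b) $\mathbf P(UE+Z^n\ne R^n)\ll1/\nu$;

c) $\mathbf E[\#(UE\cap Z^n)^2]\ll1$ if $\nu\le1$.

**Proof.** Let $\rho$ be the radius of $UE$ in a fixed direction. Then $\mathbf E\rho^n=\nu$ and $\mathbf P(v\in UE)=\mathbf P(|v|\le\rho)$. The ball $\rho B$ contains at most $(3\rho)^n$ nonzero integer points, so summation over $v$ gives a). Part b) follows from fact 4 and from a) applied to $a_nE^\circ$.

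For c), let $s>2n+n!\,\omega_n$, and suppose that $UE$ contains at least $s$ integer points. Let $V$ be their span and $j=\dim V$. By fact 1, we have $1\le j<n$ and

$$H(V)\le 2\,j!\operatorname{vol}_j(UE\cap V)/s.$$

For a fixed subspace $V$, the distribution of $\operatorname{vol}_j(UE\cap V)$ depends only on $j$. Let $Y_j$ have this distribution. The union bound and facts 2 and 3 give

$$\mathbf P(\#(UE\cap Z^n)\ge s)\le\sum_{j=1}^{n-1}\mathbf E\,\#\{V:\dim V=j,\ H(V)\le 2\,j!\,Y_j/s\}\ll s^{-n}\sum_{j=1}^{n-1}\mathbf EY_j^n\ll s^{-n}.$$

Since $n\ge3$, the second moment is bounded. Q.E.D.

Efficiency is unaffected by scaling. In all subsequent proofs we therefore divide $X$ by $k$, so that

$$X\subseteq\Gamma\cap B,\qquad\Gamma=k^{-1}Z^n,\qquad\det\Gamma=\theta^{n+L}.$$

For $0<u\le1$ consider the ellipsoid

$$E_u(C)=\{v:\ u^{-2}|v|^2+u^{-4}|Cv|^2\le1\}.$$

If $s_1,\dots,s_L$ are the singular values of $C$ and $J(C)=s_1\cdots s_L$, then

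$$\frac{\operatorname{vol}E_u(C)}{\omega_n\det\Gamma}=\Big(\frac u\theta\Big)^{n+L}\prod_{l=1}^L(u^2+s_l^2)^{-1/2}\le\frac{(u/\theta)^{n+L}}{J(C)}.\tag{3}$$

The matrix $CU^{-1}$ has the same distribution and the same singular values as $C$, and $E_u(CU^{-1})=UE_u(C)$. Thus Lemma 1 applies to the lattice $\Gamma$ and to dilates of $E_u(C)$, conditionally on the singular values.

**Definition 2.** Let $A\ge1$. The matrix $C$ is called $A$-regular if

(i) its singular values lie in $[1/A,A]$;

(ii) no nonzero $v\in\Gamma$ satisfies both $|v|\le\theta/A$ and $|Cv|\le\theta^2/A$;

(iii) for every $z\in R^n$ there is $x\in\Gamma$ with $|x-z|\le A\theta$ and $|C(x-z)|\le A\theta^2$.

**Proposition 1.** The probability that $C$ is $A$-regular tends to one as $A\to\infty$, uniformly in $k$.

**Proof.** Outside an event of arbitrarily small probability, the singular values lie in a fixed interval $[1/A_0,A_0]$. For $u=\theta$, the left side of (3) then lies between two positive constants depending only on $n$ and $A_0$. Apply Lemma 1a) to $(2/A)E_\theta(C)$ and Lemma 1b) to $AE_\theta(C)$. Conditions (ii) and (iii) fail with conditional probability $\ll_{A_0}A^{-n}$. Q.E.D.

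**3.** The next lemma bounds the number of near-maxima and near-records of a random linear function. We need a mean square bound, because $X$ may have many near-maxima exactly when $E_u(C)$ contains many lattice points. The use of the logarithmic Laplace transform to integrate determinants of covariance matrices is borrowed from Klartag [18].

**LEMMA 2.** Let $0<u\le1$ and $h=u^2$, and let $x_1,\dots,x_N$ be distinct points of $B$ with $h\log N\le2n$. For $t\in R^n$ put $F_j(t)=\max_{i\le j}tx_i$ and

$$M(t)=\#\{j:\ tx_j\ge F_N(t)-h\},\qquad R(t)=\#\{j:\ tx_j\ge F_j(t)-h\}.$$

Let $\Lambda(t)$ be the largest number of points $x_i$ whose pairwise differences $v$ all satisfy $|v|\le2u$ and $|tv|\le h$. If $t$ is normal with mean zero and covariance $I/L$, then

$$\mathbf E[(M/\Lambda)^2]\ll1,\qquad\mathbf E[(R/\Lambda)^2]\ll h^{-2}.$$

**Proof.** Assume $N\ge2$. The density of $t$ is $\ll e^{-|t|^2/2}$, so it suffices to prove, for $r\ge1$, that

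$$\int_{rB}(M/\Lambda)^2\,dt\ll r^n,\qquad\int_{rB}(R/\Lambda)^2\,dt\ll r^{n+2}h^{-2}.\tag{4}$$

For $2\le j\le N$ and $s\in[j-1,j]$ define

$$Z_s(t)=\sum_{i<j}e^{tx_i/h}+(s-j+1)e^{tx_j/h},\qquad\Phi_s(t)=h\log Z_s(t)+|t|^2/2.$$

Let $\xi$ take the values $x_1,\dots,x_j$ with probabilities proportional to the terms of $Z_s(t)$. Then

$$\nabla\Phi_s(t)=t+\mathbf E\xi,\qquad\nabla^2\Phi_s(t)=I+h^{-1}\operatorname{Cov}\xi.$$

Hence $\nabla\Phi_s$ is a diffeomorphism of $R^n$ that maps $rB$ into $(r+1)B$.

Take any ball of radius $u$. For each $p=0,1,\dots$, it contains at most $\Lambda$ points $x_i$ with $F_j-(p+1)h<tx_i\le F_j-ph$. Summing over $p$, we see that $\xi$ lies in this ball with probability at most $2\Lambda e^{F_j/h}/Z_s$. Let $\zeta$ be uniform in $uB$ and independent of $\xi$. The density of $\xi+\zeta$ is then $\ll u^{-n}\Lambda e^{F_j/h}/Z_s$, and its covariance matrix is at most $h\nabla^2\Phi_s$.

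A random vector with covariance $\Sigma$ and density at most $q$ satisfies $\det\Sigma\gg q^{-2}$. Indeed, by Chebyshev's inequality, half of its mass lies in a set of volume $\omega_n(2n)^{n/2}(\det\Sigma)^{1/2}$. Since $h^n=u^{2n}$, we obtain

$$Z_s^2e^{-2F_j/h}\Lambda^{-2}\ll\det\nabla^2\Phi_s,\qquad s\in[j-1,j].\tag{5}$$

We have $M\le eZ_Ne^{-F_N/h}$, and the integral of $\det\nabla^2\Phi_N$ over $rB$ is at most the volume of $(r+1)B$. This proves the first inequality in (4).

For the second, put $Z_0=0$ and

$$S(t)=\sum_{j=1}^N(Z_j^2-Z_{j-1}^2)e^{-2F_j/h}.$$

For $|t|\le r$, group the indices counted by $R(t)$ according to the integer part of $tx_j/h$. There are at most $4r/h$ groups. If $j$ is the $p$-th index in its group, then $Z_j\ge pe^{F_j/h-2}$ and $Z_j-Z_{j-1}\ge e^{F_j/h-1}$, so $j$ contributes at least $pe^{-3}$ to $S$. A group of $m$ indices therefore contributes at least $m^2e^{-3}/2$. By the Cauchy–Schwarz inequality,

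$$R(t)^2\ll(r/h)\,S(t).\tag{6}$$

The first term of $S$ equals one. Multiply (5) by $\partial_s\Phi_s=h\,\partial_sZ_s/Z_s\ge0$ and integrate:

$$h\int_{rB}\frac{S-1}{\Lambda^2}\,dt\ll\int_1^N\!\!\int_{rB}\partial_s\Phi_s\,\det\nabla^2\Phi_s\,dt\,ds.\tag{7}$$

Let $\Phi_s^*(y)=\max_t(ty-\Phi_s(t))$. At $y=\nabla\Phi_s(t)$ we have $\partial_s\Phi_s^*(y)=-\partial_s\Phi_s(t)\le0$. After this change of variable, the right side of (7) is at most

$$\int_1^N\!\!\int_{(r+1)B}(-\partial_s\Phi^*_s)\,dy\,ds=\int_{(r+1)B}(\Phi_1^*-\Phi_N^*)\,dy.$$

The maximum defining $\Phi_1^*(y)$ is attained at $t=y-x_1$. For this $t$,

$$\Phi_1^*(y)-\Phi_N^*(y)\le\Phi_N(t)-\Phi_1(t)\le h\log N+2|t|\ll r.$$

Thus $\int_{rB}S\Lambda^{-2}dt\ll r^{n+1}/h$. Together with (6), this proves (4). Q.E.D.

To apply the lemma, write

$$c_l=t+d_l,\qquad t=(c_1+\dots+c_L)/L.$$

The vector $t$ is normal with covariance $I/L$. It is independent of the matrix $D$ with rows $d_l$.

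Partition $R^L$ into half-open grid cubes of side $h\le1$. A *column of width $h$* is a nonempty set consisting of all $x\in X$ for which $Dx$ lies in one given cube. The columns do not depend on $t$. The coordinates of $Dx$ sum to zero, so

$$\text{the number of columns is}\ \ll(1+\|D\|)^{L-1}h^{1-L}.\tag{8}$$

If $x,x'$ belong to the same column, then

$$|c_l(x'-x)-t(x'-x)|<h,\qquad l=1,\dots,L.\tag{9}$$

**Proposition 2.** Let $n\ge3$ and $1\le L<n$. For every nonempty $X\subseteq Z^n\cap kB$ and every $f:X\to R$,

$$\mathbf E\,\#\Pi(C,X)\ll k^{2n(L-1)/(n+L)},\qquad\mathbf E\,\#\Pi(C,f,X)\ll k^{2nL/(n+L)}.$$

**Proof.** Let $\mathcal N$ be the number of efficient points. Put $p=L-1$ for problem (1) and $p=L$ for problem (2). We must show that $\mathbf E\mathcal N\ll\theta^{-2p}$.

Fix $D$ and $0<u\le\theta$, and take a column of width $h=u^2$. List its points as $x_1,\dots,x_N$, in nonincreasing order of $f$ in the case of problem (2). Since $N\le(3k)^n$ and $h\le\theta^2\le1/k$, we have $h\log N\le2n$.

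By (9), the inequality $tx_i>tx_j+h$ implies that $c_lx_i>c_lx_j$ for all $l$. Hence the column contains at most $M(t)$ efficient points of (1) and at most $R(t)$ efficient points of (2).

Again by (9), the differences in the definition of $\Lambda(t)$ satisfy $|v|\le2u$ and $|Cv|\le2\sqrt L\,h$. Consequently,

$$\Lambda(t)\le\Lambda_u(C):=\#\big(\Gamma\cap2\sqrt n\,E_u(C)\big).$$

Apply Lemma 2 to each column and add the results by the triangle inequality in mean square. Using (8) and then averaging over $D$, we get

$$\mathbf E[(\mathcal N/\Lambda_u)^2]\ll u^{-4p}.\tag{10}$$

We now choose $u$ according to $J=J(C)$. Let $\Omega_0=\{J\ge1\}$ and $\Omega_i=\{2^{-i}\le J<2^{1-i}\}$ for $i\ge1$. Define $u_i$ by

$$(u_i/\theta)^{n+L}=(2\sqrt n)^{-n}2^{-i}.$$

By (3) and Lemma 1c), $\mathbf E[\Lambda_{u_i}^2\mathbf 1_{\Omega_i}]\ll\mathbf P(\Omega_i)$. The Cauchy–Schwarz inequality and (10) give

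$$\mathbf E[\mathcal N\mathbf 1_{\Omega_i}]\ll\theta^{-2p}\,2^{2pi/(n+L)}\,\mathbf P(\Omega_i)^{1/2}.\tag{11}$$

Orthogonalization of the rows shows that $J$ is a product of independent $\chi$-variables with $n,n-1,\dots,n-L+1$ degrees of freedom. All these numbers are at least two, so $\mathbf EJ^{-\gamma}<\infty$ for $0<\gamma<2$. Since $L<n$, we can fix $\gamma$ with $4L/(n+L)<\gamma<2$. Then $\mathbf P(\Omega_i)\ll2^{-\gamma i}$, and the sum of (11) over $i$ is $\ll\theta^{-2p}$. Q.E.D.

Put $X^1=X$, and obtain $X^{j+1}$ from $X^j$ by deleting the vertices of its convex hull. The number of nonempty sets $X^j$ is the number of convex layers of $X$.

**COROLLARY 1.** For $n\ge3$, every $X\subseteq Z^n\cap kB$ has $\ll k^{2n/(n+1)}$ convex layers. For the grid $\{1,\dots,k\}^n$, the number of layers has exactly this order.

**Proof.** Take $L=1$ and $f(x)=\max\{j:x\in X^j\}$. Almost surely $c_1x$ has a unique maximizer on each nonempty $X^j$. This point is a vertex of the convex hull of $X^j$, so $f=j$ there. It is efficient for (2), since a point dominating it would belong to $X^j$. Thus the number of layers is at most $\#\Pi(C,f,X)$, and Proposition 2 applies.

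For the grid we recall the lower bound of [7]. By [12], a lattice polytope in $[1,k]^n$ has $\ll k^{n(n-1)/(n+1)}$ vertices, while $k^n$ points have to be deleted. Q.E.D.

The main tool of [1] is a family of matrices $C_\tau$. With equal weights, their rows are $c_l-\tau t$. Proposition 2 shows how small $\tau$ should be to leave the efficient set intact.

**COROLLARY 2.** Let $0<\tau_0\le1/2$. The sets $\Pi(C_\tau,X)$, $|\tau|\le\tau_0$, all coincide, except with probability $\ll\tau_0k^{2n(L-1)/(n+L)}$.

**Proof.** These matrices have a common kernel and are almost surely injective on $X$. If $\tau<\tau'$ and $C_{\tau'}v\ge0$, then summing the rows gives $tv\ge0$, and hence $C_\tau v\ge0$. So $\Pi(C_\tau,X)$ increases with $\tau$. The probability in question is therefore at most

$$\mathbf E\,\#\Pi(C_{\tau_0},X)-\mathbf E\,\#\Pi(C_{-\tau_0},X).$$

The matrix $C_\tau$ is a normal vector in $R^{Ln}$ with principal standard deviations in $[1/2,3/2]$. The absolute value of the $\tau$-derivative of its density is at most a constant times the density of $2C$. Since $\Pi(2C,X)=\Pi(C,X)$, the difference above is $\ll\tau_0\,\mathbf E\,\#\Pi(C,X)$. Q.E.D.

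**4.** We turn to arbitrary perturbations of the criteria in problem (1). The next proof uses Minty's change of variables [19] and a shifting argument similar to Ta-Shma's proof of the isolation lemma [20].

**Proposition 3.** For every $\eta>0$ there is $b=b(n,\eta)\ge1$ with the following property. For every nonempty $X\subseteq Z^n\cap kB$ and every $\delta\in(0,\theta]$, with probability at least $1-\eta$,

$$\#\big(\Pi_\delta^+(C,X)\setminus\Pi^-_\delta(C,X)\big)\le b\,\frac\delta\theta\,k^{2n(L-1)/(n+L)}.$$

**Proof.** Assume $\#X\ge2$ and put

$$g_x(C)=\max_{x'\in X\setminus\{x\}}\ \min_l\frac{c_l(x'-x)}{|x'-x|}.$$

The point $x$ is efficient if $g_x<0$ and is not efficient if $g_x>0$. Also $|g_x(C')-g_x(C)|\le\|C'-C\|$. Hence $|g_x(C)|\le\delta$ for every $x\in\Pi^+_\delta\setminus\Pi^-_\delta$.

Choose $A$ so that $C$ is $A$-regular with probability at least $1-\eta/2$. Fix $D$, and regard $C$ and $g_x$ as functions of $t$. Let $T$ be the set of $t$ for which $C(t)$ is $A$-regular. We may assume $T\ne\varnothing$; then $T\subseteq AB$ and $\|D\|\le2A$. Put

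$$T_x=\{t\in T:\ |g_x(t)|\le\delta\},\qquad T'_x=\{t\in T+\theta B:\ g_x(t)\le2\theta\}.$$

We will prove that

$$\operatorname{vol}T_x\le\frac{3\delta}\theta\operatorname{vol}T'_x,\qquad\sum_{x\in X}\operatorname{vol}T'_x\ll_A\theta^{-2(L-1)}.\tag{12}$$

The density of $t$ is bounded. So (12) implies that the expectation of $\#(\Pi^+_\delta\setminus\Pi^-_\delta)$, restricted to $A$-regular matrices, is $\ll_A(\delta/\theta)\theta^{-2(L-1)}$. The proposition then follows from Markov's inequality.

For the first inequality, note that $g_x(t)=\max_e(te+\min_ld_le)$, where $e$ runs over finitely many distinct unit vectors. Outside finitely many hyperplanes, the maximizing vector $e(t)$ is unique. For $\rho\ge0$, the map $t\mapsto t+\rho e(t)$ increases $g_x$ by exactly $\rho$, and $e(t)$ remains the unique maximizer. This map is therefore injective. Being a piecewise translation, it preserves volume. The images of $T_x$ for the values $\rho=0,3\delta,6\delta,\dots$ not exceeding $\theta$ are disjoint subsets of $T'_x$, and there are at least $\theta/(3\delta)$ of them.

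For the second inequality, take a column $Y$ of width $\theta^2$ and put $Y(t)=\{x\in Y:t\in T'_x\}$. By (9),

$$t(x'-x)\le\theta^2+2\theta|x'-x|\qquad\text{for }x\in Y(t),\ x'\in Y.\tag{13}$$

Suppose $Y(t)\neq\varnothing$, and choose $t_0\in T$ with $|t-t_0|\le\theta$. If two points of $Y(t)$ have difference $v$ with $|v|\le2\theta$, then $|tv|\le5\theta^2$ by (13). Hence $|C(t_0)v|\le8\sqrt L\,\theta^2$. By (ii), the points of $\Gamma$ are $1/A$-separated in the norm $\max(|v|/\theta,\ |C(t_0)v|/\theta^2)$. So a ball of radius $\theta$ contains $\ll_A1$ points of $Y(t)$. It follows that

$$\sum_{x\in Y}\operatorname{vol}T_x'=\int\#Y(t)\,dt\ll_A\theta^{-n}\operatorname{vol}_{2n}G,\qquad G=\{(t,z):\ z\in Y(t)+\theta B\}.$$

Let $(t,z),(t',z')\in G$ satisfy $t+z=t'+z'$. Choose $x\in Y(t)$ and $x'\in Y(t')$ within distance $\theta$ of $z$ and $z'$, respectively, and put $v=x'-x$. Adding the two corresponding inequalities (13) gives

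$$|v|^2-2\theta|v|\le(z'-z)v=(t-t')v\le2\theta^2+4\theta|v|.$$

Thus $|v|\le7\theta$ and $|z'-z|\le9\theta$. The map $(t,z)\mapsto(t+z,z)$ preserves volume, and $|t+z|\le A+3$ on $G$. Therefore $\operatorname{vol}_{2n}G\ll_A\theta^n$. Each column contributes $\ll_A1$ to the sum in (12), and (8) completes the proof. Q.E.D.

Choosing $\delta$ so that the bound of Proposition 3 is less than one gives the following.

**COROLLARY 3.** For every nonempty $X\subseteq Z^n\cap kB$, with probability at least $1-\eta$, we have $\Pi(C',X)=\Pi(C,X)$ for all $C'$ such that

$$\|C'-C\|\le k^{-n(2L-1)/(n+L)}/(2b).$$

For $L\ge2$, some efficient solutions survive much larger perturbations than Corollary 3 guarantees. To find them, call a vector $a$ *$\kappa$-sharp* for a finite set $X\subseteq B$ if there is $x(a)\in X$ with

$$a(x'-x(a))\le-\kappa|x'-x(a)|^2\qquad\text{for all }x'\in X.$$

In this case $x(a)$ is the unique maximizer of $ax$ on $X$.

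**LEMMA 3.** For every $\eta>0$ there is $\kappa=\kappa(n,\eta)>0$ such that, for every nonempty finite $X\subseteq B$, a normal vector with any mean and covariance $\sigma^2I$, $\sigma\ge1$, is $\kappa$-sharp with probability at least $1-\eta$.

**Proof.** For $y\in R^n$ let $x_y$ maximize $yx+\kappa|x|^2$ on $X$, ties being broken in a fixed order. The inequality expressing maximality can be rewritten as

$$(y+2\kappa x_y)(x'-x_y)\le-\kappa|x'-x_y|^2.$$

So $a=y+2\kappa x_y$ is $\kappa$-sharp and $x(a)=x_y$. In particular, $y\mapsto a$ is an injective piecewise translation. It moves each point by at most $2\kappa$. If $\varphi$ is the standard normal density, the probability of its image is at least $\int\inf_{|z|\le2\kappa}\varphi(y+z)\,dy$. This integral tends to one as $\kappa\to0$. Q.E.D.

**Proposition 4.** For every $\eta>0$ there is $b=b(n,\eta)$ with the following property. Let $X\subseteq Z^n\cap kB$ be nonempty and let $m\ge b\,k^{n(n-L)/(n+L)}$. Let $a_1,\dots,a_m$ be independent standard normal vectors, independent of $C$, and let $W$ be the set of solutions of the scalar problems $\max\{a_ix:x\in X\}$. Then, with probability at least $1-\eta$,

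$$W\cap\Pi^-_{\theta/b}(C,X)\ne\varnothing.\tag{14}$$

In particular, some fixed set $W\subseteq X$ of at most $m$ points satisfies (14) with probability at least $1-\eta$ over $C$.

**Proof.** Choose $A$ so that $C$ is $A$-regular with probability at least $1-\eta/3$. Take $\kappa$ from Lemma 3 with $\eta/6$ in place of $\eta$. For $0<\varepsilon\le1$, let $Q(C)$ be the set of $\kappa$-sharp vectors $a$ such that $|a-C^T\lambda|\le\varepsilon\theta$ for some $\lambda\in[1,2]^L$.

We first show that, for small $\varepsilon=\varepsilon(n,A,\kappa)$,

$$x(a)\in\Pi^-_{\varepsilon\theta}(C,X)\qquad\text{if }C\text{ is }A\text{-regular and }a\in Q(C).\tag{15}$$

Otherwise there are $C'$ with $\|C'-C\|\le\varepsilon\theta$ and $x'\in X$ such that $v=x'-x(a)\ne0$ and $C'v\ge0$. Then

$$c_lv\ge-\varepsilon\theta|v|\ \text{ for all }l,\qquad\sum_l\lambda_lc_lv\le\varepsilon\theta|v|-\kappa|v|^2.$$

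These inequalities give $|v|\le(2L+1)\varepsilon\theta/\kappa$ and $|c_lv|\le2L\varepsilon\theta|v|$. For small $\varepsilon$ this contradicts (ii). Fix such an $\varepsilon$.

Next we estimate the size of $Q(C)$. Let $a=C^T\lambda+\varepsilon\theta\zeta$, where $\lambda$ is uniform in $[1,2]^L$, $\zeta$ is uniform in $B$, and $C,\lambda,\zeta$ are independent. Given $\lambda$ and $\zeta$, the vector $a$ is normal with covariance $|\lambda|^2I$. So it is $\kappa$-sharp with probability at least $1-\eta/6$. By Markov's inequality,

$$\mathbf P(a\in Q(C)\mid C)\ge1/2\tag{16}$$

outside a set of matrices of probability at most $\eta/3$.

Let $C$ be $A$-regular and satisfy (16). By (i), the vector $C^T\lambda$ falls in any ball of radius $\varepsilon\theta$ with probability at most $(2A\varepsilon\theta)^L$. The conditional density of $a$ is therefore $\ll_\eta\theta^{L-n}$, and (16) gives $\operatorname{vol}Q(C)\gg_\eta\theta^{n-L}$. Since $Q(C)\subseteq(2A\sqrt L+1)B$, its standard normal measure is also $\gg_\eta\theta^{n-L}$.

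Now $m\ge b\,\theta^{L-n}$. For sufficiently large $b\ge1/\varepsilon$, some $a_i$ lies in $Q(C)$ with probability at least $1-\eta/3$. Together with (15), this proves (14). The scalar problems almost surely have unique solutions, so the last assertion follows from Fubini's theorem. Q.E.D.

**5.** It remains to prove optimality. Let $X_k=Z^n\cap kB$ and $f_0(x)=-|x|^2$. Denote the row space of $C$ by $V$, and the orthogonal projection of $x$ onto $V$ by $x_V$.

**LEMMA 4.** Let $C$ be $A$-regular, $y\in V$, $|y|\le2$, $Cw=0$, and $|w|\le2A\theta$. Then there is $x'\in\Gamma$ with

$$|x'-y-w|\le A\theta,\qquad|Cx'-Cy|\le A\theta^2,\qquad|x'|^2\le|y|^2+13A^2\theta^2.$$

**Proof.** Apply (iii) to $z=y+w$, and put $v=x'-z$. The first two inequalities are immediate. Write $y=C^T\lambda$, where $|\lambda|\le2A$ by (i). Then $yv=\lambda(Cv)\le2A^2\theta^2$, $yw=0$, and $|w+v|\le3A\theta$. The third inequality follows from $|x'|^2=|y|^2+2yv+|w+v|^2$. Q.E.D.

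**Proposition 5.** For every $\eta\in(0,1)$ there is $b=b(n,\eta)$ such that the following assertions hold for all $k\ge b$.

a) With probability at least $1-\eta$,

$$\#\Pi(C,X_k)\ge b^{-1}k^{2n(L-1)/(n+L)},\qquad\#\Pi(C,f_0,X_k)\ge b^{-1}k^{2nL/(n+L)}.$$

b) With probability at least $1-\eta$, the set $\Pi^-_{b\theta}(C,X_k)$ is empty.

c) If a fixed set $W$ meets $\Pi(C,X_k)$ with probability at least $\eta$, then $\#W\ge b^{-1}k^{n(n-L)/(n+L)}$.

**Proof.** After scaling, $X=\Gamma\cap B$. Choose $A$ so that $C$ is $A$-regular with probability at least $1-\eta/2$, and consider such a matrix. Taking $b$ large, we may assume that $\theta$ is small in terms of $n$ and $A$. Put $\alpha=52A^2\theta^2<1$.

a) Let $K$ be the cone of vectors $z=C^T\lambda$ with $\lambda_l>0$ and $\max_l\lambda_l\le2\min_l\lambda_l$. Take $z\in K$ with $|z|=1$ for problem (1), or with $1/2\le|z|\le1$ for problem (2). Lemma 4, with $y=(1-\alpha)z$ and $w=0$, gives $x'\in\Gamma$ such that

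$$|x'|\le|z|,\qquad|Cx'-Cz|\le53A^3\theta^2.$$

Let $x^*$ be an efficient point that is at least as good as $x'$ in every criterion. In both problems $|x^*|\le|z|$, and therefore

$$\sum_l\lambda_lc_l(x^*-z)=z(x^*-z)\le0.$$

Each $c_l(x^*-z)$ is at least $-53A^3\theta^2$, and the weights differ by a factor of at most two. Hence $|Cx^*-Cz|\ll_A\theta^2$.

By (i), the set $\{Cz:z\in K,\ 1/2\le|z|\le1\}\subset R^L$ has volume $\gg_A1$. We have covered it by balls of radius $\ll_A\theta^2$ centered at the points $Cx^*$, where $x^*$ is efficient for (2). So there are $\gg_A\theta^{-2L}$ such points.

Similarly, the set $\{Cz:z\in K,\ 1-\theta^2\le|z|\le1\}$ has volume $\gg_A\theta^2$. It is covered by balls of radius $\ll_A\theta^2$ centered at the images of the efficient points of (1). So there are $\gg_A\theta^{2-2L}$ of these.

b) Let $x\in X$. Since $L<n$, there is a unit vector $e$ with $Ce=0$ and $ex\le0$. Apply Lemma 4 with $y=(1-\alpha)x_V$ and $w=2A\theta e$. The resulting point $x'$ lies in $X$, and $v=x'-x$ satisfies

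$$|v|\ge ev\ge A\theta,\qquad|Cv|\le53A^3\theta^2\le53A^2\theta|v|.$$

Add $54A^2\theta\,v/|v|$ to every row of $C$. For the new matrix, $x'$ is better than $x$ in all criteria. Thus $x\notin\Pi^-_{b\theta}$ when $b\ge54A^2$.

c) Let $x$ be efficient for (1). Choose $q\in V$ with $Cq=(1,\dots,1)$; then $|q|\le A\sqrt L$. Lemma 4, with $y=x_V+2A\theta^2q$ and $w=0$, gives $x'\in\Gamma$ with $c_lx'>c_lx$ for all $l$. This point must be infeasible, so

$$1<|x'|^2\le|x_V|^2+O_A(\theta^2).$$

Consequently $|x|\ge1/2$ and $|x-x_V|\ll_A\theta$.

For a normal matrix $C$, the subspace $V$ is uniformly distributed and has codimension $n-L$. For a fixed $x$ with $|x|\ge1/2$, the last inequality therefore has probability $\ll_A\theta^{n-L}$. Summing over $x\in W$ and allowing for the matrices that are not $A$-regular, we obtain $\eta/2\ll_A\#W\cdot\theta^{n-L}$. Q.E.D.

Part a) shows that both exponents in Proposition 2 are exact. Parts b) and c) show that neither the perturbation size nor the number of scalar problems in Proposition 4 can be improved in order. Combining Propositions 3 and 5, we obtain a threshold for the stability of efficient solutions.

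**COROLLARY 4.** Let $n\ge3$ and $1\le L<n$ be fixed, let $X=X_k$, and let $k\to\infty$. If $\delta k^{n/(n+L)}\to0$, then $\#(\Pi_\delta^+\setminus\Pi_\delta^-)/\#\Pi\to0$ in probability. If $\delta k^{n/(n+L)}\to\infty$, then $\Pi^-_\delta=\varnothing$ with probability tending to one.
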